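# Minimax Optimality of Logistic Regression for Halfspaces under Gaussian Markov Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory of length $n$ with relaxation time $T$ is commonly treated as $n/T$ independent examples. We determine what it is worth for learning a $d$-dimensional halfspace from Gaussian AR(1) features. Without label noise, the sample complexity is
$$\Theta\Big(T\log\frac1\delta+d\sqrt{\frac T\varepsilon}+\frac{d+\log(1/\delta)}{\varepsilon}\Big).$$
With logistic label noise of any size $\sigma\le1$, we find the minimax rate up to universal constants for all $n\gtrsim T$. Learning begins at $n\asymp d\sqrt T$, and dependence costs only a constant factor once $n\ge dT$. In between there are three noise regimes, governed by how the visits to the decision boundary cluster in time. Ordinary logistic regression is optimal in every regime without knowing $T$ or $\sigma$. Every learner that thins the trajectory loses a factor polynomial in the stride. Finally, for noiseless labels and an arbitrary covariance between examples, we characterize the minimax error through one scalar convex program and show that every consistent halfspace attains it, up to constants in the error and the dimension.

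## 1 Introduction

Most guarantees for classification from dependent data come from extracting nearly independent examples. They replace $n$ by $n/T$, and they suggest that a learner should decorrelate its data.

Shihab, Akter and Sharma (2026) develop this view for majority-vote ensembles. Their hard instance has Gaussian AR(1) features and noisy halfspace labels. In fixed dimension they state an excess-risk lower bound of order $\sqrt{T/n}$, and they propose partitioning the data along a dependency graph. Their divergence calculation concerns a small shift in the feature mean. It leaves out the information in the labels.

This leaves two questions. How much do the labels along a slowly mixing trajectory reveal, particularly in high dimension? Must a learner account for the dependence to extract that information?

**Contributions.** We answer both for the centered version of this model, with the unknown direction ranging over the whole sphere.

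1. **Minimax lower bound (Theorem 1).** We prove a lower bound in all four parameters $n,d,T,\sigma$. Without noise it is $\min\{1,\ d/n+Td^2/n^2\}$. It implies that keeping every $k$-th example multiplies the noiseless error by $k$, even when $k\ll T$ (Corollary 2).
2. **Logistic regression matches it (Theorems 3 and 4).** Every approximate minimizer of the unregularized logistic loss attains the bound, with no logarithmic loss. Without noise we also obtain the optimal dependence on the confidence.
3. **Arbitrary Gaussian dependence (Theorem 5).** For any covariance between examples, including spatial fields and long memory, the noiseless minimax error is determined by the energy needed to repair the signs of a perturbed scalar field.

## 2 Related Work

**Generalization under dependence.** Blocking (Yu, 1994) gives at best $Td/n$ for noiseless halfspaces. This is vacuous for $n<dT$, and we show that it is too large by a factor $T$ for $n\ge dT$.

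For the square loss, mixing can be removed from the leading term (Simchowitz et al., 2018; Ziemann and Tu, 2022; Ziemann et al., 2024). The closest precedent for our intermediate regime is Tu, Frostig and Soltanolkotabi (2024), who find a quadratic dependence on dimension in linear regression from few trajectories. In classification, the informative examples are those near the unknown boundary. Their times form a clustered random set, which changes the exponents.

**Halfspaces with independent examples.** The noiseless rate $d/n$ is due to Long (1995, 2003). The dependence on label noise is studied by Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024), and Chardon, Lerasle and Mourtada (2024). Mallory, Huang and Austern (2025) derive asymptotics for logistic regression with dependent data when $n$ is proportional to $d$. Our bounds are non-asymptotic and uniform in $T$, $n/d$ and $\sigma$.

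**Random walks and Gaussian geometry.** The use of nearby examples with different labels goes back to learning from random walks on the cube (Bartlett, Fischer and Höffgen, 1994; Bshouty et al., 2005). Our upper bound combines that idea with the small-ball method of Mendelson (2014). Theorem 5 uses the comparison inequality of Gordon (1988) in both directions, in the manner of Thrampoulidis, Oymak and Hassibi (2015).

## 3 Problem Setting

### 3.1 Data Model and Risk

Let $d\ge3$, $T\ge1$, $\lambda=e^{-1/T}$ and $0\le\sigma\le1$. The learner observes $(X_t,Y_t)_{t\le n}$, where
$$X_{t+1}=\lambda X_t+\sqrt{1-\lambda^2}\,W_{t+1},\qquad Z_t=\langle w,X_t\rangle,\qquad Y_t=\operatorname{sign}(Z_t+\sigma\eta_t).$$
Here $X_1,W_2,\dots$ are independent $N(0,I_d)$ vectors, $w$ is an unknown unit vector, and the $\eta_t$ are independent standard logistic variables. For $\sigma>0$,
$$p_t:=\Pr(Y_t=1\mid X)=g(Z_t/\sigma),\qquad g(x)=(1+e^{-x})^{-1}.$$
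We write $X$ for the matrix with rows $X_t$. The $k$-step conditional standard deviation is $v_k=\sqrt{1-\lambda^{2k}}\asymp\min\{1,\sqrt{k/T}\}$. The constants $c,C$, and those in $\asymp$, are universal.

The excess risk of a classifier $h$ on a fresh stationary example is
$$R_w(h)=\mathbb E\big[\tanh(|Z_1|/2\sigma)\,\mathbf 1\{h(X_1)\ne\operatorname{sign}Z_1\}\big],$$
with weight $1$ when $\sigma=0$. Define the mutually inverse functions
$$\psi(x)=\frac{x^2}{\max\{x,\sigma\}},\qquad \rho(x)=\max\{x,\sqrt{\sigma x}\}.$$
For $A\ge1$ we have $A\psi(x)\le\psi(Ax)\le A^2\psi(x)$. If $w,w'$ are at angle $\theta$, then
$$R_w(\operatorname{sign}\langle w',\cdot\rangle)\le C\psi(\theta),\qquad R_w(h)+R_{w'}(h)\ge c\psi(\theta)\quad\text{for every }h.\tag{1}$$
To see this, work in a plane containing $w,w'$. The disagreement wedges have mass $\theta/\pi$, and on them $|Z_1|$ is at most $\theta$ times the radius. On their middle thirds, at radius at least $1$, both margins are at least $\sin(\theta/3)$.

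### 3.2 The Rate

The minimax angular error will be
$$\theta_*=\min\Big\{1,\ \frac{\rho(d/n)}{\min\{1,\rho(n/(dT))\}}\Big\},$$
and the minimax excess risk will be $\psi(\theta_*)$.

| Trajectory length | Noise | $\theta_*$ |
|---|---|---|
| $n\le d\sqrt T$ | any | $1$ |
| $d\sqrt T\le n\le dT$ | $\sigma\le d/n$ | $Td^2/n^2$ |
| $d\sqrt T\le n\le dT$ | $d/n\le\sigma\le n/(dT)$ | $T\sqrt\sigma\,(d/n)^{3/2}$ |
| $d\sqrt T\le n\le dT$ | $\sigma\ge n/(dT)$ | $d\sqrt T/n$ |
| $n\ge dT$ | any | $\max\{d/n,\sqrt{\sigma d/n}\}$ |

### 3.3 The Resolution Scale

For an integer $b\ge1$, put
$$s=\min\{1,\sqrt{b/T}\},\qquad\kappa=\max\{s,\sigma\},\qquad K=n\kappa/b .$$
In $b$ steps the margin moves by about $s$, and about $K$ blocks of length $b$ come within $\kappa$ of the boundary. The definitions give
$$s=\min\{1,\rho(n/(KT))\}.\tag{2}$$
As $b$ increases, $K$ decreases to zero from a value of at least $n/\sqrt T$, losing at most a factor $2$ per step. So for every $0<D\le n/\sqrt T$, some $b$ gives $D/2\le K\le D$. We call this *choosing the scale $D$*. By (2),
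$$n\ge d\sqrt T\ \text{ and }\ K\asymp d\quad\Longrightarrow\quad\theta_*\asymp\rho(K/n)/s.\tag{3}$$
Also, $n\le Ad\sqrt T$ with $A\ge1$ implies $\theta_*\ge A^{-2}$.

## 4 Theoretical Analysis

### 4.1 Information-Theoretic Lower Bound

**Theorem 1 (Minimax lower bound).** *Let $n\ge T$. For all estimators $\hat w$ and all learning rules $\hat h$, which may be randomized and may know $T$ and $\sigma$,*
$$\sup_w\Pr\big(\angle(\hat w,w)\ge c\theta_*\big)\ge\tfrac12,\qquad\sup_w\Pr\big(R_w(\hat h)\ge c\psi(\theta_*)\big)\ge\tfrac12 .$$

*Proof sketch (full proof in Appendix A).* We reveal $Z_t$ exactly at a small constant times $d$ adaptively chosen times, spaced more densely near the boundary. These are linear measurements, so $w$ remains uniform on a sphere of dimension at least $d/3$. Given them, a rotation by $\theta$ changes the margins near the boundary by only about $\theta s$. The labels then carry at most $Cn\psi(\theta s)$ nats, and Fano's inequality applies.

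### 4.2 Suboptimality of Thinning

**Corollary 2 (Cost of thinning).** *Let $1\le k\le T\le n$. Any learner that sees only every $k$-th example has, for some $w$ and with probability at least $1/3$, angular error at least $c\min\{1,\sqrt k\,\theta_*\}$. If $\sigma=0$, the same holds for the classification error with the bound $c\min\{1,k\theta_*\}$.*

*Proof.* The thinned data follow the same model with parameters $\lceil n/k\rceil$ and $T/k$. The ratio $n/(dT)$ changes by at most a factor $2$, while $d/n$ grows by a factor of order $k$. Apply Theorem 1. ∎

The corollary covers every ensemble built on the thinned data. Nearly identical consecutive examples are therefore not redundant.

### 4.3 Optimal Upper Bound via Logistic Regression

Let $\mathcal L(\beta)=\sum_{t\le n}\log(1+e^{-Y_t\langle\beta,X_t\rangle})$. Call $\hat\beta$ a *near-minimizer* if $\mathcal L(\hat\beta)\le\inf\mathcal L+d$. Near-minimizers exist even for separable data. We set $\angle(0,w)=\pi$.

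**Theorem 3 (Logistic regression attains the minimax rate).** *Let $n\ge CT$. With probability at least $0.9$, every near-minimizer satisfies*
$$\angle(\hat\beta,w)\le C\theta_*,\qquad R_w(\operatorname{sign}\langle\hat\beta,\cdot\rangle)\le C\psi(\theta_*).$$

*Proof sketch (full proof in Appendix B).* We find many pairs of times near the boundary whose feature increments are independent Gaussian vectors of scale $s$. At low noise, the pairs have opposite labels and rule out every distant direction. At higher noise, they give curvature in every direction. To control the gradient at the same scale, the analysis subtracts a fitted intercept between consecutive reveal times of Theorem 1.

A majority vote of near-minimizers obeys the same risk bound, since its excess risk is at most twice the average over its voters.

**Theorem 4 (Noiseless sample complexity).** *Let $\sigma=0$ and $0<\varepsilon,\delta\le c$. The least $n$ at which some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every $w$, is of order*
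$$T\log\frac1\delta+d\sqrt{\frac T\varepsilon}+\frac{d+\log(1/\delta)}\varepsilon .$$
*Every consistent halfspace attains this bound.*

The proof is in Appendix C.

### 4.4 Arbitrary Dependence between Examples

Now let $\sigma=0$, and let the columns of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any positive definite $n\times n$ matrix. For independent $Z,\xi\sim N(0,\Sigma)$, define the *repair energy*
$$\mathcal E(\varepsilon)=\min\Big\{h^\top\Sigma^{-1}h:\ Z_t\big(Z_t+\varepsilon(\xi_t+h_t)\big)\ge0\text{ for all }t\Big\}.$$
Its law does not depend on $d$.

**Theorem 5 (Characterization for every covariance).** *Let $0<\varepsilon\le1$.*

*(a) The probability that some consistent halfspace has angle greater than $\varepsilon$ with $w$ is at most $\Pr(\mathcal E(\varepsilon)\le9d)+Ce^{-cd}$.*

*(b) For every estimator, $\sup_w\Pr(\angle(\hat w,w)>c\varepsilon)\ge\Pr(\mathcal E(\varepsilon)\le cd)-Ce^{-cd}$.*

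The proof is in Appendix D. The minimax error is thus the scale at which the repair energy reaches order $d$. In particular, any consistent halfspace in dimension $d$ does as well, up to a constant factor in angle and $Ce^{-cd}$ in probability, as the best estimator that knows $\Sigma$ in dimension $Cd$.

## 5 Discussion and Limitations

In this model no single effective sample size describes a trajectory. When $d\gg\sqrt T$, learning starts after only $d/\sqrt T$ relaxation times. After $d$ relaxation times, every example counts as an independent one. The optimal learner never uses the order of the data.

Noise has a non-monotone effect. For $d\sqrt T\le n\le dT$, the excess risk is of order $Td^2/n^2$ at both $\sigma=0$ and $\sigma=1$. At $\sigma=n/(dT)$ it has the larger order $\min\{d\sqrt T/n,\ T^2d^3/n^3\}$.

**Limitations.** The features are Gaussian with a common time scale, the boundary passes through the origin, and the label noise is independent and well specified. An unknown invertible linear transformation of the features does not affect the risk bounds. Nothing here contradicts worst-case lower bounds over all Markov chains. We do not give a matching upper bound for noisy labels when $n<CT$. Theorem 5 is proved only for noiseless labels, and we do not evaluate $\mathcal E$ for specific spatial fields.

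## A Formal Proof of Theorem 1

### A.1 Anchors

Extend the process beyond time $n$, and fix $b$. If $b>T$, there are no anchors and we set $J=0$. If $b\le T$, define the *anchors* by
$$\tau_1=1,\qquad\tau_{j+1}=\tau_j+\ell(Z_{\tau_j}),\qquad\ell(z)=\big\lceil\min\{T,\ b(1+|z|/\kappa)^{3/2}\}\big\rceil .$$
These are stopping times. Let $J$ count the anchors in $[1,n]$, and call $I_j=[\tau_j,\tau_{j+1})\cap[1,n]$ a *cell*.

When conditioning on the past at an anchor $\tau$, write $z=Z_\tau$, $x=1+|z|/\kappa$ and $\ell=\ell(z)$. For $0\le k<\ell$,
$$b\le\ell\le2bx^{3/2},\qquad\lambda^k\ge e^{-1},\qquad v_k\le\sqrt2\,sx^{3/4},\qquad\sum_{i=1}^{\ell-1}\frac1{\max\{\sigma,v_i\}}\le\frac{C\ell}\kappa.\tag{4}$$
The last bound holds because the sum is at most both $\ell/\sigma$ and $C\sqrt{\ell T}\le C\ell/s$.

**Lemma 6.** *Let $b\le T\le n$.*

*(a) $\mathbb EJ\le CK$. Hence, if each cell has a nonnegative cost whose conditional mean at its anchor is at most $Bb/\kappa$, the expected total cost is at most $CBn$.*

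*(b) Let $N\sim N(0,1)$, $0\le k<\ell$, $v_k/2\le v\le v_k$ and $0<\gamma\le6\kappa x^{3/4}$. Then*
$$\mathbb E\,e^{-|\lambda^kz+vN|/\gamma}\le\frac{C\gamma}{\max\{\gamma,v_k\}}\,e^{-cx^{1/4}}.$$

*Proof.* (a) By (4) and Chebyshev's inequality, for each $k<\ell$ we have $1+|Z_{\tau+k}|/\kappa\le3x$ with conditional probability at least $1/2$. In that case $\ell(Z_{\tau+k})\le6\ell$. So $\sum_{k<\ell}1/\ell(Z_{\tau+k})$ has conditional mean at least $1/12$. Summing over anchors and using stationarity,
$$\mathbb EJ\le12(n+T)\,\mathbb E\frac1{\ell(Z_1)}\le Cn\Big(\frac1T+\frac\kappa b\Big)\le CK.$$
The last step uses $\kappa\ge s^2=b/T$. The second claim follows from $Kb/\kappa=n$.

(b) Put $m=\lambda^kz$ and $M=\max\{\gamma,v\}$. Since $|m|/M\le|m+vN|/\gamma+|N|$, the expectation is at most
$$e^{-|m|/2M}\,\mathbb E\big[e^{-|m+vN|/2\gamma}e^{|N|/2}\big]\le Ce^{-|m|/2M}\,\gamma/M.$$
Here we used that $e^{-y^2/2+|y|/2}$ is bounded and integrable. By (4), $|m|/M\ge c(x-1)/x^{3/4}\ge c(x^{1/4}-1)$. ∎

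### A.2 The Lower Bound

More data can only help, and $\theta_*\ge1/4$ at $n=\lceil d\sqrt T\rceil$. So we may assume $n\ge d\sqrt T$. Choose the scale $c_1d$, with $c_1$ small enough that $\mathbb EJ\le d/200$.

For $\theta\le1$, let $w=\cos\theta\,e_1+\sin\theta\,u$, with $u$ uniform on the unit sphere of $e_1^\perp$. Give the estimator the additional information $\mathcal G=(X,Z_{\tau_1},\dots,Z_{\tau_J})$.

**Step 1: the anchors leave $u$ undetermined.** Given $X$, each anchor reveals one linear functional of $u$, chosen from the earlier answers. Orthonormalize these functionals in turn. By rotation invariance, the answers are distributed as successive coordinates of $u$, and $u$ stays conditionally uniform on the sphere cut out by them.

Let $k_0=\lfloor d/20\rfloor$. Then $\Pr(J>k_0)\le0.1$. The first $k_0$ coordinates have expected squared norm $k_0/(d-1)$, so their squared norm exceeds $3/4$ with probability at most $0.1$. Thus, on a $\mathcal G$-measurable event of probability at least $0.8$, $u$ is conditionally uniform on a sphere of radius at least $1/2$ and dimension $j\ge d-2-k_0\ge d/3$.

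A set of diameter $t$ has mass at most $(Ct)^j$ on such a sphere. Hence, for a small constant $c_2$, every ball of radius $c_2$ has conditional mass at most $e^{-10d}$.

**Step 2: the labels add little information.** We show that
$$I(u;Y\mid\mathcal G)\le Cn\psi(\theta s).\tag{5}$$
For any $\mathcal G$-measurable predictions $q_t$, the left side is at most $\sum_t\mathbb E\,\mathrm{kl}(p_t\|q_t)$, where $\mathrm{kl}$ is the Bernoulli divergence.

Fix $u$. Then $Z'=Xe_1$ and $\xi=Xu$ are independent scalar AR(1) processes. At an anchor, take $q_t=p_t$. At any other time $t=\tau+k$ in its cell, write $Z_t=M+E$, where
$$M=\lambda^kZ_\tau+\cos\theta\,(Z'_t-\lambda^kZ'_\tau),\qquad E=\sin\theta\,(\xi_t-\lambda^k\xi_\tau).$$
The variable $M$ is $\mathcal G$-measurable. Given the past at $\tau$, the variable $E$ is independent of $M$ and is $N(0,\nu^2)$, with $\nu=v_k\sin\theta$. Put $\gamma=\max\{\nu,\sigma\}$ and $q_t=g(M/\gamma)$. We claim that
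$$\mathbb E[\mathrm{kl}(p_t\|q_t)\mid M,\text{past}]\le C(\nu/\gamma)^2e^{-|M|/4\gamma}.\tag{6}$$

Taylor's theorem and $g'(y)\le e^{-|y|}$ give
$$\mathrm{kl}(g(a)\|g(a'))\le\tfrac12(a-a')^2\max_{y\text{ between }a,a'}e^{-|y|}.\tag{7}$$
If $\nu\le\sigma$, this bounds the divergence by $(E/\sigma)^2e^{(|E|-|M|)/\sigma}$, and (6) follows. If $\nu>\sigma$, bound the divergence by the expected log loss. That loss is at most $e^{-|M|/\nu}+(|M|/\nu)\mathbf 1\{Y_tM<0\}$. The event in the indicator requires $|E+\sigma\eta_t|\ge|M|$, which has probability at most $Ce^{-|M|/2\nu}$. This proves (6).

Average (6) over $M$ using Lemma 6(b). The result is at most
$$\frac{C\psi(\nu)\,e^{-cx^{1/4}}}{\max\{\sigma,v_k\}}.$$
By (4), $\psi(\nu)\le2x^{3/2}\psi(\theta s)$, so the sum over the cell is at most $C\psi(\theta s)(b/\kappa)x^3e^{-cx^{1/4}}$. The factor involving $x$ is bounded, and Lemma 6(a) gives (5).

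If there are no anchors, then $s=1$. Use $M=\cos\theta\,Z'_t$ and $E=\sin\theta\,\xi_t$. Since $M$ has bounded density, (6) gives (5) directly.

**Step 3: Fano.** By (3), we can take $\theta=c\theta_*$ so that (5) is at most $d$. Fano's inequality says that if every ball of radius $c_2$ has prior mass at most $e^{-10d}$, an estimator is within $c_2$ with probability at most $(I+\log2)/(10d)$. Applying it conditionally on $\mathcal G$,
$$\Pr(|\hat u-u|\le c_2)\le0.2+\frac{d+\log2}{10d}<\frac12 .$$
Take $\hat u$ to be the projection of the unit vector $\hat w$ onto $e_1^\perp$, divided by $\sin\theta$. Then $\angle(\hat w,w)\ge\sin\theta\,|\hat u-u|$, which proves the first claim.

For a rule $\hat h$, let $\hat w$ minimize $R_{w'}(\hat h)$ over $w'$. By (1), $2R_w(\hat h)\ge c\psi(\angle(\hat w,w))$. This proves the second claim. ∎

## B Formal Proof of Theorem 3

Let $X_t^\perp$ be the projection of $X_t$ onto $w^\perp$. This is an AR(1) process independent of $(Z,Y)$. For a pair of times $e=(t,t')$ with $t<t'$, write $\nabla_ef=f_{t'}-\lambda^{t'-t}f_t$.

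### B.1 Pairs Near the Boundary

**Lemma 7.** *Let $K\ge Cd$ and $\omega=\max\{\sigma,K/n\}$. With probability at least $1-Ce^{-c\min\{K,n/T\}}$, for every $u\perp w$ there are at least $c\omega n$ pairs $e=(t,t')$, no two sharing an index, such that $\nabla_e(Xu)\ge cs|u|$ and*
$$|Z_t|,|Z_{t'}|\le4\omega,\qquad\min\{\omega,s\}\le\nabla_eZ\le4\omega,\qquad Z_t<0<Z_{t'}\ \text{ if }\omega\le s.\tag{8}$$

*Proof.* We use two standard facts.

- **(F1)** Let $N$ count the visits of a Markov chain to a set during a fixed number of steps. If $\mathbb EN\le m$ from every start, then $\mathbb EN^j\le j!(1+m)^j$. This follows by ordering the visit times and using the Markov property.
- **(F2)** In a sequence of trials, suppose each trial declared eligible on the basis of the past succeeds with conditional probability at least $p$. Then the probability of at least $M$ eligible trials but fewer than $pM/2$ successes is at most $e^{-pM/8}$. This is the Chernoff bound.

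**Step 1: many blocks start near the boundary.** Cut time into blocks $(\tau,\tau+4b]$, and call a block *eligible* if $|Z_\tau|\le\kappa$. Group the blocks into epochs of $2L$ blocks, where $L=\lceil T/(4b)\rceil$. Then $\kappa L\ge1/4$. We may assume that $\min\{K,n/T\}$ is large, so the number of complete epochs is $M\asymp n/\max\{b,T\}=\min\{K,n/T\}$.

The values of $Z$ at the starts of epochs have a covariance matrix of norm at most $2$. Their squared sum is therefore at most $8M$ with probability $1-e^{-cM}$. In that case at least half of them lie in $[-4,4]$.

From such a start, each of the last $L$ blocks of the epoch is eligible with probability at least $c\kappa$. From any start, the expected number of eligible blocks among the next $2L$ is at most $\sum_{j=1}^{2L}2\kappa/v_{4bj}\le C\kappa L$. By (F1) and the Paley–Zygmund inequality, an epoch starting in $[-4,4]$ has at least $c\kappa L$ eligible blocks with probability at least $c$. By (F2), there are at least $c\kappa LM\ge cK$ eligible blocks with probability $1-Ce^{-cM}$.

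**Step 2: eligible blocks often contain many pairs.** Put $m=\omega b/\kappa=\omega n/K\ge1$. Call a block *good* if it contains at least $cm$ index-disjoint pairs satisfying (8) and $t'-t\ge b$. We show that an eligible block is good with conditional probability at least $c$.

Suppose $\omega\le s$, so that $\kappa=s$. Let $N^-$ count the visits of $Z$ to $[-2\omega,-\omega]$ during $(\tau+b,\tau+2b]$. Let $N^+$ count its visits to $[\omega,2\omega]$ during $(\tau+3b,\tau+4b]$. At lags between $b$ and $4b$, the transition density between points of $[-2s,2s]$ is at least $c/s$. Hence $\mathbb EN^-N^+\ge cm^2$.

The total number $N$ of visits to $[-2\omega,2\omega]$ in $4b$ steps has mean at most $\sum_{k=1}^{4b}4\omega/v_k\le Cm$ from any start. So $\mathbb EN^4\le Cm^4$ by (F1). By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $N^-N^+\ge cm^2$ and $N\le Cm$. Then $\min\{N^-,N^+\}\ge cm$, and matching these visits gives the pairs.

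Suppose $\omega>s$. Then $\omega=\kappa=\sigma$ and $m=b$. For $1\le i\le b$, consider $e=(\tau+i,\tau+b+i)$. With probability at least $c$, both $|Z_{\tau+i}-\lambda^iZ_\tau|\le s$ and $\nabla_eZ\in[s,2s]$, which imply (8). The number of such $i$ is at most $b$ and has mean at least $cb$. It is therefore at least $cb/2$ with probability at least $c/2$.

By (F2), there are $K'\ge cK$ good blocks, outside an additional event of probability $e^{-cK}$.

**Step 3: uniformity in $u$.** Condition on $Z$. Arrange the pairs into $\lceil cm\rceil$ layers, each with one pair from every good block. Within a layer, the vectors $\nabla_eX^\perp/v_{t'-t}$ are independent standard Gaussians, and $v_{t'-t}\ge cs$.

The VC inequality for halfspaces says that, when $K'\ge Cd$, the empirical measure of these vectors is within $0.03$ of the Gaussian measure on every halfspace, with probability $1-2e^{-cK'}$. Since $\Pr(N(0,1)\ge1)>0.158$, every $u\perp w$ then has at least $K'/8$ pairs in the layer with $\nabla_e(Xu)\ge cs|u|$.

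By Markov's inequality, at least half of the layers have this property with probability $1-4e^{-cK'}$. Together they supply $cmK=c\omega n$ pairs. ∎

**Consequence.** Suppose $\sigma<K/n$. Since $K/n\le\kappa$, we have $\kappa=s$ and $\omega=K/n\le s$. On the event of Lemma 7, every $\beta$ satisfies
$$\#\{t:Z_t\langle\beta,X_t\rangle\le0\}<cK\quad\Longrightarrow\quad\angle(\beta,w)\le\frac{CK}{ns}.\tag{9}$$
Indeed, write $\beta=\alpha w+u$ and apply the lemma to $-u$. Some pair has $\langle\beta,X_t\rangle<0<\langle\beta,X_{t'}\rangle$. For that pair,
$$0<\nabla_e(X\beta)\le\alpha\nabla_eZ-cs|u|.$$
Thus $\alpha>0$ and $|u|/\alpha\le C\omega/s$.

### B.2 A Corrected Residual

Put $y_t=\mathbf 1\{Y_t=1\}$, $\mu=\min\{s,\sigma\}$ and $\mathrm{KL}(q\|p)=\sum_t\mathrm{kl}(q_t\|p_t)$. If $p,p'$ have logit vectors $a,a'$, direct expansion gives, for every $q\in[0,1]^n$,
$$\mathrm{KL}(q\|p')-\mathrm{KL}(q\|p)=\mathrm{KL}(p\|p')-\langle q-p,\,a'-a\rangle.\tag{10}$$

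**Lemma 8.** *Let $n\ge T$ and $d\le K\le\sigma n/4$. There is a $(Z,Y)$-measurable $q\in[0,1]^n$ such that $r=y-q$ satisfies*
$$\mathbb E\,\mathrm{KL}(q\|p)\le CK,\qquad\mathbb E\Big|\sum_tr_tX_t^\perp\Big|\le Cs\sqrt{K\sigma n},\qquad\mathbb E|\langle r,Z\rangle|\le C\mu\sqrt{K\sigma n}.$$

*Proof.* Let $\Sigma=(\lambda^{|t-t'|})$. Given $(Z,Y)$, the vector $\sum_tr_tX_t^\perp$ is centered Gaussian with covariance $(r^\top\Sigma r)I_{d-1}$. So the second bound follows from
$$\mathbb E\,r^\top\Sigma r\le Cs^2\sigma n.\tag{11}$$
Since $p_t(1-p_t)\le e^{-|Z_t|/\sigma}$,
$$\sum_t\mathbb Ep_t(1-p_t)\le C\sigma n,\qquad\mathbb E\langle y-p,Z\rangle^2\le C\sigma^3n.\tag{12}$$
If $b>T$, take $q=p$. Then $s=1$, and (12) gives all the claims.

Let $b\le T$. On the cell $I_j$, put $q_t=g(Z_t/\sigma+a_j)$, with $a_j\in[-\infty,\infty]$ chosen so that $\sum_{I_j}r_t=0$. Define
$$S_j=\sum_{I_j}(y_t-p_t),\qquad V_j=\sum_{I_j}p_t(1-p_t).$$
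The differences $q_t-p_t$ have a common sign on the cell, so $\sum_{I_j}|q_t-p_t|=|S_j|$. Lemma 6(b), (4) and $\sigma b/\kappa=\sigma n/K\ge1$ give
$$\mathbb E[V_j\mid\text{past}]\le C(1+\sigma\ell/\kappa)e^{-cx^{1/4}}\le C\sigma\frac b\kappa\,x^{3/2}e^{-cx^{1/4}}.\tag{13}$$

**First bound.** Given $Z$, the sum $\sum_{I_j}\mathrm{kl}(q_t\|p_t)$ is the Cramér rate function of $\sum_{I_j}y_t$, evaluated at the observed value. By the two Chernoff bounds, it exceeds $h$ with probability at most $2e^{-h}$. Its mean is thus at most $2$. Now use $\mathbb EJ\le CK$.

**Second bound.** Let $Q_t=\sum_{i\le t}r_i$, which vanishes at the end of each cell. For $t\in I_j$,
$$|Q_t|\le\Big|\sum_{i=\tau_j}^t(y_i-p_i)\Big|+|S_j|,\qquad\text{so}\qquad\mathbb E[Q_t^2\mid Z]\le4V_j.$$
The increments of a scalar AR(1) process have spectral density
$$\frac{(1-\lambda^2)|1-e^{i\phi}|^2}{(1-\lambda)^2+\lambda|1-e^{i\phi}|^2}\le\frac CT.$$
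Summation by parts therefore gives $r^\top\Sigma r\le(C/T)\sum_tQ_t^2$. By (13) and $\ell/T\le2s^2x^{3/2}$, each cell contributes at most $Cs^2\sigma b/\kappa$ in conditional mean. Lemma 6(a) proves (11).

**Third bound, when $\sigma\le s$.** Put $h=\sqrt{K/(\sigma n)}\le1/2$, and let $p^\pm$ have logits $(1\pm h)Z/\sigma$. By (10),
$$\pm\frac h\sigma\langle q-p,Z\rangle\le\mathrm{KL}(q\|p)+\mathrm{KL}(p\|p^\pm).$$
By (7), $\mathbb E\,\mathrm{KL}(p\|p^\pm)\le Ch^2\sigma n=CK$. Hence $\mathbb E|\langle q-p,Z\rangle|\le C\sigma\sqrt{K\sigma n}$. Combine this with (12).

**Third bound, when $\sigma>s$.** Now $\kappa=\sigma$. Let $O_j=\max_{I_j}|Z_t-Z_{\tau_j}|$. Since $r$ sums to zero on the cell, we may subtract $Z_{\tau_j}$ from $Z_t$, which gives
$$\mathbb E\Big[\Big|\sum_{I_j}r_tZ_t\Big|\ \Big|\ Z\Big]\le2O_j\sqrt{V_j}.$$
The drift within a cell is at most $(k/T)|z|\le sx^{5/2}$. The process $\lambda^{-k}Z_{\tau_j+k}-z$ is a martingale with standard deviation at most $Csx^{3/4}$. By Doob's inequality, $\mathbb E[O_j^2\mid\text{past}]\le Cs^2x^5$.

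By Cauchy–Schwarz and (13), each cell contributes at most $Cs\sqrt b$ in conditional mean. The total is at most $CKs\sqrt b=Cs\sqrt{K\sigma n}$. ∎

### B.3 The Upper Bound

By (1), it suffices to bound the angle. We may assume that $\theta_*$ is below a small constant, since otherwise the claim is trivial. Then $n/(d\sqrt T)$ is large, so the scales below are available.

Choose the scale $C_1d$, with $C_1$ large enough that Lemma 7 applies with probability at least $0.99$. Let $A$ be a large constant, fixed below.

**Case 1: $\sigma n\ge4A^2K$.** Here $\omega=\sigma$. For $u\perp w$, define
$$F(\alpha,u)=\mathcal L\Big(\frac{(1+\alpha)w+u}\sigma\Big)-\mathcal L\Big(\frac w\sigma\Big),\qquad\Delta=\alpha Z+Xu,\qquad p'_t=g\Big(\frac{Z_t+\Delta_t}\sigma\Big).$$
Then $F=\mathrm{KL}(y\|p')-\mathrm{KL}(y\|p)$. Apply (10) to $y$ and to the vector $q$ of Lemma 8, and subtract:
$$F=\mathrm{KL}(q\|p')-\mathrm{KL}(q\|p)-\langle r,\Delta\rangle/\sigma.$$
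By Pinsker's inequality, $|p-p'|^2\le2|q-p'|^2+2|q-p|^2\le\mathrm{KL}(q\|p')+\mathrm{KL}(q\|p)$. Therefore
$$F\ge|p-p'|^2-2\,\mathrm{KL}(q\|p)-|\langle r,\Delta\rangle|/\sigma.\tag{14}$$
With probability at least $0.96$, the event of Lemma 7 holds and each quantity in Lemma 8 is at most $100$ times the bound on its mean. On this event, consider any $(\alpha,u)$ with
$$\mu|\alpha|+s|u|=B,\qquad B:=A\sqrt{\sigma K/n}\le\sigma/2.$$
The last two terms of (14) have size at most $CK$ and $CB\sqrt{K\sigma n}/\sigma=CAK$.

Apply Lemma 7 to $u$ if $\alpha\ge0$, and to $-u$ otherwise. It gives $c\sigma n$ disjoint pairs with $|\nabla_e\Delta|\ge cB$. Each pair contains a time with $|\Delta_t|\ge cB/2$ and $|Z_t|\le4\sigma$. At that time $|p_t-p'_t|\ge cB/\sigma$. Hence $|p-p'|^2\ge cnB^2/\sigma=cA^2K$.

For $A$ large, (14) now gives $F>d$ whenever $\mu|\alpha|+s|u|=B$. The function $F$ is convex and vanishes at the origin. Every near-minimizer has $F\le d$, and so satisfies $\mu|\alpha|+s|u|<B$.

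By (3), $B/s\le C\theta_*\le1/2$. Thus $|\alpha|\le1/2$, and the angle is at most $2|u|\le2B/s\le C\theta_*$.

**Case 2: $\sigma n<4A^2K$.** Now $\sigma n\le Cd$. If $\sigma>0$, then $\mathbb E\mathcal L(w/\sigma)$ is $n$ times the mean binary entropy of $g(Z_1/\sigma)$, and so is at most $C\sigma n$. Hence $\mathcal L(w/\sigma)\le Cd$ with probability at least $0.99$.

Any $\beta$ has at most $\mathcal L(\beta)/\log2$ times with $Y_t\langle\beta,X_t\rangle\le0$. Applying this to $w/\sigma$ and to a near-minimizer $\hat\beta$ gives
$$\#\{t:Z_t\langle\hat\beta,X_t\rangle\le0\}\le Cd.$$
The same bound holds for $\sigma=0$, because then $\inf\mathcal L=0$.

Choose a new scale $C_2d$, large enough that $\sigma<K/n$ and this count is below the threshold in (9). With probability at least $0.98$, (9) and (3) give $\angle(\hat\beta,w)\le C\theta_*$. ∎

## C Proof of Theorem 4

Put $L=\log(1/\delta)$.

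**Upper bound.** Let $n$ be a large multiple of the stated expression. Since $L\sqrt{T/\varepsilon}\le L(T+1/\varepsilon)$, it is also at least a large multiple of $(d+L)\sqrt{T/\varepsilon}$. Choose the scale $C(d+L)$. Lemma 7 then fails with probability at most $\delta$. By (9) and (2), every consistent halfspace has angle at most $C\max\{K/n,\ TK^2/n^2\}\le\varepsilon$. Its error is this angle divided by $\pi$.

**Lower bound.** Suppose two halfspaces disagree on mass greater than $2\varepsilon$, and label the whole trajectory identically with probability $P$. Then every learner fails on one of them with probability at least $P/2$. We use this twice.

First take orthogonal directions. A scalar AR(1) process stays positive for $\lceil T\rceil$ steps with probability at least $c$. Indeed, it suffices that $Z_1>6$ and that the martingale $\lambda^{-k}Z_{1+k}-Z_1$, whose variance is at most $e^2$, stays in $[-6,6]$. All correlations are nonnegative, so Slepian's inequality lets us multiply these probabilities over consecutive stretches. The two margin processes are independent, so $P\ge e^{-C(1+n/T)}$. For $\delta\le c$, this forces $n\ge\max\{T,cTL\}$.

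Theorem 1 now applies and forces $n\ge c(d/\varepsilon+d\sqrt{T/\varepsilon})$.

Finally, take two halfspaces whose agreement set $S$ has mass $1-3\varepsilon$. The Ornstein–Uhlenbeck transition operator is self-adjoint and positive semidefinite, and so is its compression $U$ to $S$. Jensen's inequality for the spectral measure gives
$$P=\langle\mathbf 1_S,U^{n-1}\mathbf 1_S\rangle\ge(1-3\varepsilon)\Big(\frac{\Pr(X_1,X_2\in S)}{1-3\varepsilon}\Big)^{n-1}\ge(1-6\varepsilon)^n.$$
This forces $n\ge cL/\varepsilon$. ∎

## D Proof of Theorem 5

**Gordon's inequality** (Gordon, 1988). Let $G\in\mathbb R^{n\times D}$, $\zeta\in\mathbb R^n$, $\chi\in\mathbb R^D$ and $\gamma\in\mathbb R$ have independent standard Gaussian entries. Let $u,a$ range over compact sets of unit vectors, and let $\phi$ be continuous. Then
$$\min_u\max_a\{a^\top Gu+\gamma+\phi(u,a)\}\quad\text{stochastically dominates}\quad\min_u\max_a\{\langle\zeta,a\rangle+\langle\chi,u\rangle+\phi(u,a)\}.$$
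The same holds with the roles of $u$ and $a$ exchanged.

**Step 1: two hitting bounds.** Let $\mathcal C=x_0+\mathcal K$, where $\mathcal K\ne\mathbb R^n$ is a closed convex cone. Let $a$ range over the unit vectors of its polar cone, and put $f(x)=\max_a\langle a,x-x_0\rangle$. Then $\operatorname{dist}(x,\mathcal C)=\max\{f(x),0\}$.

By Gordon's inequality, $\min_{|u|=1}f(Gu)+\gamma$ dominates $f(\zeta)-|\chi|$. Gaussian tail bounds give
$$\Pr(\exists\,|u|=1:\ Gu\in\mathcal C)\le\Pr\big(\operatorname{dist}(\zeta,\mathcal C)\le3\sqrt D\big)+Ce^{-cD}.\tag{15}$$
With the roles exchanged, $\min_a\{|G^\top a|+\langle a,x_0\rangle\}+\gamma$ dominates $|\chi|-f(-\zeta)$. If this minimum is nonnegative, no hyperplane strictly separates $\mathcal C$ from the ellipsoid $\{Gu:|u|\le1\}$, so the two sets meet. Hence
$$\Pr(\exists\,|u|\le1:\ Gu\in\mathcal C)\ge\Pr\big(\operatorname{dist}(\zeta,\mathcal C)\le\tfrac12\sqrt D\big)-Ce^{-cD}.\tag{16}$$

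From now on, let $Z=Xw$ and
$$\mathcal V=\{v:Y_t\langle v,X_t\rangle\ge0\ \forall t\},\qquad\mathcal C=\{x:Z_t(Z+\varepsilon\Sigma^{1/2}x)_t\ge0\ \forall t\}.$$
The matrix $\Sigma^{-1/2}X$ has independent standard Gaussian entries. The set $\mathcal C$ is a translated cone, and $\operatorname{dist}(\zeta,\mathcal C)^2$ has the law of $\mathcal E(\varepsilon)$.

**Step 2: part (a).** The convex cone $\mathcal V$ contains $w$ but not $-w$. If it contains a direction at angle greater than $\varepsilon$, it contains $w+\varepsilon u$ for some unit $u\perp w$. This means $\Sigma^{-1/2}Xu\in\mathcal C$. Apply (15) conditionally on $Z$, with $D=d-1$.

**Step 3: small energy makes $\mathcal V$ wide.** Let $w$ be uniform on the sphere, and let $u'$ be a uniform unit vector in $w^\perp$, independent of $X$. Fix a small constant $\alpha>0$. Put $\varepsilon'=\varepsilon/\sqrt{1+\alpha^2}$ and $\theta=\alpha\varepsilon'$, and define
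$$W=\{\operatorname{dist}(w+\varepsilon'u',\mathcal V)\le\theta\}.$$
Let $\zeta_1=\Sigma^{-1/2}Xu'$, and let $G$ be the restriction of $\Sigma^{-1/2}X$ to $\{w,u'\}^\perp$. The event $W$ holds if some $|u|\le1$ satisfies
$$Gu\in\mathcal C':=\big(\sqrt{1+\alpha^2}\,\mathcal C-\zeta_1\big)/\alpha.$$
The vector $(\zeta_1+\alpha\zeta)/\sqrt{1+\alpha^2}$ is standard Gaussian and independent of $Z$. So $\operatorname{dist}(\zeta,\mathcal C')^2$ has the law of $(1+\alpha^{-2})\mathcal E(\varepsilon)$. Applying (16) conditionally, with $D=d-2$,
$$\Pr(W)\ge\Pr(\mathcal E(\varepsilon)\le c\alpha^2d)-Ce^{-cd}.\tag{17}$$

**Step 4: a wide $\mathcal V$ prevents estimation.** Let $S=\{\angle(\hat w,w)\le\theta\}$. Given the data and $\hat w$, the vector $w$ is uniform on the unit vectors of $\mathcal V$. Let $\mathcal B=\mathcal V\cap\{|v|\le2\}$, and let $\mathcal B_0$ be its part within angle $\theta$ of $\hat w$. The conditional probability of $S$ is $q=\operatorname{vol}\mathcal B_0/\operatorname{vol}\mathcal B$. Outcomes with $q\le2^{-d}$ contribute at most $2^{-d}$ to $\Pr(S)$.

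Suppose $q>2^{-d}$, and let $\Pi$ project onto $\hat w^\perp$. Then $\Pi\mathcal B_0$ lies in the ball of radius $2\theta$ about the origin. If points $v_i\in\mathcal B$ have projections more than $4\theta$ apart, the sets $(v_i+\mathcal B_0)/2$ are disjoint subsets of $\mathcal B$. Each has volume $2^{-d}q\operatorname{vol}\mathcal B$. So there are at most $4^d$ such points, and $\Pi\mathcal B$ is covered by $4^d$ balls of radius $4\theta$.

On $S\cap W$ we have $|\Pi w|\le\theta$, and some point of $\mathcal B$ lies within $\theta$ of $w+\varepsilon'u'$. Hence $\Pi u'$ lies in one of $4^d$ balls of radius $6\alpha$ determined by the data and $\hat w$.

Given the data, $\hat w$ and $w$, the vector $u'$ is still uniform on a sphere of dimension $d-2$. On $S$, the map $\Pi$ shrinks distances in $w^\perp$ by at most a factor $2$. The conditional probability of landing in these balls is therefore at most $4^d(C\alpha)^{d-2}$, which is at most $e^{-d}$ for small $\alpha$.

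Thus $\Pr(S\cap W)\le2^{-d}+e^{-d}$. Together with (17), this proves part (b). ∎
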